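# Natural Evolution Strategies Can Learn an Almost Entirely Wrong Spanning Tree from a Linear Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural Evolution Strategies (NES) train discrete structured variational auto-encoders from forward passes alone, and Berliner et al. proved that the gradient of the smoothed reconstruction loss becomes small. We ask whether this guarantee can be strengthened to finding the right structure. We take the easiest case: the parameters are the edge scores, the decoder is fixed, and the loss is a sum of edge costs with no KL term. For every smoothing width and every $\varepsilon>0$, we construct costs on a complete graph $K_n$ whose $n-1$ cheapest edges form a spanning tree. Exact-gradient NES with small steps, started from zero scores, converges to a tree containing at most an $\varepsilon$ fraction of these edges. With the tree constraint removed, the same algorithm recovers all of them. The failure also occurs for the exact Gibbs distribution over trees. Finally, we show that exact-gradient NES with non-summable step sizes is globally convergent on every matroid when the costs take two values. With three values, on a multigraph, its loss from zero scores can stay nearly maximal under every step-size schedule.

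## 1 Introduction

A discrete structured variational auto-encoder (VAE) explains an observation by a latent combinatorial object, such as a spanning tree [1, 2]. The encoder scores the edges, a solver returns the best tree under Gumbel-perturbed scores [3], and the decoder evaluates that tree. Berliner et al. [1] train these models with NES [4], which descends a Gaussian smoothing $g$ of the loss. Their Theorem 1 shows that exact gradient descent on $g$ reaches a point with a small gradient.

Their experiments measure a stronger outcome, namely the fraction of correctly recovered edges. Stationarity does not imply recovery, because the gradient is small whenever the scores strongly favor any one tree. It is therefore natural to ask for a recovery guarantee, at least when the loss is a sum of edge costs. A greedy algorithm solves that problem, and $g$ decreases to its infimum along a straight line from every point.

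We show that no such guarantee holds. The structure recovery experiment of [1] compares two latent spaces: the spanning trees of $K_n$, and all sets of $n-1$ edges. The first encodes correct prior knowledge and is regarded there as the easier one. In our example NES succeeds on the second and fails almost completely on the first.

**Our contributions** concern linear losses with the edge scores as parameters. (1) On complete graphs, exact-gradient NES with small steps can converge from the uniform initialization to a tree with arbitrarily small edge F1-score. This extends to the Gibbs distribution and, with high probability, to finite populations with small square-summable steps. (2) Exact-gradient NES does reach the optimal loss for two-valued costs on any matroid, if the steps are non-summable. With small constant steps from zero, it also does so on fixed-size subsets with a unique optimum. (3) With three cost values on a multigraph, no choice of step sizes or nonnegative momentum brings the loss appreciably below that of the worst tree.

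## 2 Background

**Structured VAEs with a linear loss.** Let $\mathcal Z\subseteq\{0,1\}^E$ consist of the bases of a matroid on $m=|E|$ elements, for example spanning trees or $r$-element subsets. We discard elements that lie in every basis or in none. The encoder outputs its parameter vector $\mu\in\mathbb R^E$, and the structure $z$ has loss $c^\top z\in[0,M]$. Up to a constant, this is the reconstruction loss of the decoder $x\sim\mathcal N(z,I)$ at the observation $x=-c$.

**Natural Evolution Strategies.** Fix $\sigma\ge0$. Let $\gamma$ and $w$ have independent standard Gumbel and standard Gaussian coordinates. In the *perturbed model*, $Q_\mu$ is the law of $\arg\max_{z\in\mathcal Z}z^\top(\mu+\sigma w+\gamma)$. Put
$$g(\mu)=\mathbb E_{z\sim Q_\mu}[c^\top z],\qquad F=-\nabla g. \tag{1}$$
This is the objective analyzed in Section 3 of [1], which also omits the KL term. *Exact NES* is the iteration studied there, $\mu^{(t+1)}=\mu^{(t)}+\eta_tF(\mu^{(t)})$ with $\eta_t>0$.

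We also consider the *Gibbs model* $Q_\mu(z)\propto e^{z^\top\mu}$, without smoothing. For it, the same iteration is exact REINFORCE.

**Clocks.** We use the standard exponential-clock description of Gumbel perturbations [2, 5]. Set
$$\lambda_e=e^{\mu_e},\qquad \zeta_e=e^{-\gamma_e-\sigma w_e},\qquad \tau_e=\zeta_e/\lambda_e .$$
Element $e$ *rings* at time $\tau_e$, and the perturbed model runs the greedy algorithm in ringing order. We call $\lambda_e$ the rate of $e$.

The variable $\zeta$ is exponential with random parameter $e^{\sigma w}$, so all its moments are finite. Its density $p$ is positive and decreasing, with bounded derivative. With $p_0=p(0)$, concavity and Jensen's inequality show that its distribution function $G$ satisfies
$$G(1)\min(t,1)\le G(t)\le p_0t,\qquad 1-G(t)\ge e^{-p_0t}. \tag{2}$$
For $H$ of polynomial growth, the score function identity reads
$$\partial_{\mu_e}\mathbb E H(\tau)=\mathbb E\big[H(\tau)(1-e^{-\gamma_e})\big]. \tag{3}$$
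The variables $1-e^{-\gamma_e}$ are orthonormal, so $\|\nabla\mathbb EH\|^2\le\mathbb EH^2$. Higher derivatives have the form (3) with other polynomials in the variables $e^{-\gamma_e}$. In both models, $g$ is smooth and each of its derivatives is bounded.

## 3 Spanning trees that NES fails to learn

We begin with the form of the gradient. Let $U_e$ be the first time at which $e$ is spanned by the other elements that have rung. Let $b(e)$ be the element that rings at that time.

**Lemma 1.** *In the perturbed model,*
$$F_e=\sum_{f\ne e}W_{ef}(c_f-c_e),\qquad W_{ef}=W_{fe}=\mathbb E\big[\lambda_eU_e\,p(\lambda_eU_e)\,\mathbf 1\{b(e)=f\}\big]\ge0 .$$

All proofs are in Appendix A. By Lemma 1, a score rises when its element is cheaper than a weighted average of its competitors. Our construction controls the weights in this average.

**The instance.** Let $n=1+Bq$. Divide the vertices of $K_n$ into a root $o$ and $B$ blocks of size $q$. Each block has one *leader* and $q-1$ *members*. The edges fall into three classes: the *spokes* $J$ at the root, the *inner* edges $I$ within blocks, and the *cross* edges $X$ between blocks. We index the spoke $ou$ by $u$.

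| Edge | Cost |
|---|---|
| root to leader | $0$ |
| leader to member, same block | $2$ |
| root to member | $3$ |
| member to member, same block | $4$ |
| cross edge | $L$ (large) |

The edges of cost $0$ and $2$ are the $n-1$ cheapest, and they form a spanning tree $T^*$. The star $J$ shares only a $1/q$ fraction of its edges with $T^*$. Each of its other edges can be replaced by a cheaper one in a single exchange.

For the analysis we divide the costs by $L$ and write them as $\mathbf 1_X+\delta a$, with $\delta=1/L\le 1/6$. The convergence proof uses only
$$a\in[0,5]^E,\qquad a_{uv}\ge\tfrac12(a_u+a_v)+\tfrac14\quad\text{for }uv\in I. \tag{4}$$

**The first phase.** Initially the cross edges dominate the loss, so we study $\delta=0$. Spokes and inner edges then have the same cost, but the spokes rise much faster.

**Lemma 2.** *In either model there is $q_0$ such that the following holds for $q\ge q_0$, $B\ge21$ and $\delta=0$. The solution of $\dot\mu=F(\mu)$, $\mu(0)=0$, has common values $y_J,y_I,y_X$ on the three edge classes, and*
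$$y_X-y_J\to-\infty,\qquad 3y_I-2y_X-y_J\to-\infty .$$

**The second phase.** Once the spokes lead, we can expand $g$ around the star. Let
$$\theta(\mu)=\frac{\max_{e\notin J}\lambda_e}{\min_u\lambda_u},\qquad \phi(s,t)=e^{-s}\chi(s-t),\qquad \psi(s,t)=\phi(s,t)+\phi(t,s).$$
Here $\chi(r)=p_0\mathbb E[\zeta G(e^{-r}\zeta)]$ in the perturbed model and $\chi=1$ in the Gibbs model. Thus $\psi$ equals $p_0\mathbb E\max(e^{-s}\zeta,e^{-t}\zeta')$, with $\zeta'$ an independent copy, or $e^{-s}+e^{-t}$. In both models $\chi$ is smooth, positive and nonincreasing, and $\partial_s\psi=-\phi$.

**Lemma 3.** *Let $c\in[0,2]^E$ and*
$$\Phi(\mu)=\sum_{uv\notin J}\lambda_{uv}\big[(c_{uv}-c_u)\phi(\mu_u,\mu_v)+(c_{uv}-c_v)\phi(\mu_v,\mu_u)\big].$$
*For $\theta\le1$, the first and second derivatives of $g-\Phi$ are $O(\theta^{3/2})$, with a constant depending only on $n$ and the model.*

When an edge of cost $2$ enters the star, it removes a spoke of cost $0$ or a spoke of cost $3$. If the spoke scores are nearly equal, the removed cost averages about $3/2$. The gradient then lowers the score of the entering edge, although that edge belongs to $T^*$.

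The next lemma shows that the cross edges keep the spoke scores nearly equal forever. Let $P$ be the polyhedron defined by
$$\begin{aligned}
&\text{(P1)}&\mu_u-\mu_{u'}&\le\alpha&&\text{for spokes }u,u',\\
&\text{(P2)}&\mu_{uv}-\mu_{u'v}&\le3\alpha/4&&\text{for }uv,u'v\in X,\\
&\text{(P3)}&\mu_i-\mu_x&\le\log(K/\delta)&&\text{for }i\in I,\ x\in X,\\
&\text{(P4)}&3\mu_e-2\mu_x-\mu_u&\le-R&&\text{for }e\notin J,\ x\in X,\ u\in J.
\end{aligned}$$
Fix a cross edge $x_0$ and a spoke $u_0$, and put $\omega(\mu)=\lambda_{x_0}/\lambda_{u_0}$. Note that $\log\omega$ is a linear form.

**Lemma 4.** *In either model there are $\alpha,K,B_0>0$ with the following property. For $q\ge2$ and $B\ge B_0$, there are $R,\delta_0,\kappa>0$ such that, for $0<\delta\le\delta_0$ and $\mu\in P$:*

*(i) $\ell(F(\mu))\le-\kappa\omega(\mu)$ whenever $\ell$ is $\log\omega$ or the left side of an inequality that is tight at $\mu$;*

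*(ii) $\theta(\mu)\le A\omega(\mu)$, and $\|F(\mu')-F(\mu)\|\le A\omega(\mu)\|\mu'-\mu\|$ for $\|\mu'-\mu\|\le1$. Here $A$ depends only on $n$, $\delta$ and the model.*

Together, the two phases give the main result.

**Theorem 1.** *Consider the perturbed model with any $\sigma\ge0$, or the Gibbs model. For all sufficiently large $q$ and $B$, and then all sufficiently large $L$, there is $\eta_*>0$ with the following property. If $\sum_t\eta_t=\infty$ and, for all $t\ge0$,*
$$\eta_t\|F(\mu^{(t)})\|\le\eta_*,\qquad \Big\|\mu^{(t)}-\sum_{s<t}\eta_sF(\mu^{(s)})\Big\|\le\eta_*, \tag{5}$$
*then $Q_{\mu^{(t)}}(J)\to1$. The limiting edge F1-score against $T^*$ is $1/q$, and the limiting excess loss is $(1-1/q)(n-1)$.*

Condition (5) covers exact NES with any small constant step, started at or near zero. It also covers normalized gradient descent with a small step length. The failure therefore does not depend on exact symmetry, and normalizing the vanishing gradient does not cure it. By (4), it also survives small cost perturbations that make all tree costs distinct.

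The second inequality in (5) leaves room for sampling noise.

**Corollary 1.** *Let $\sigma>0$. On the instance of Theorem 1, start from zero and replace $\nabla g$ by the NES estimate $\frac1{N\sigma}\sum_{i=1}^N w_i\,c^\top z_i$, where $z_i$ is the tree sampled with Gaussian perturbation $w_i$. If $\eta_t\le\eta_*/M$ and $\sum_t\eta_t=\infty$, then $Q_{\mu^{(t)}}(J)\to1$ with probability at least*
$$1-\frac{mM^2}{N\sigma^2\eta_*^2}\sum_t\eta_t^2 .$$

## 4 When recovery can be guaranteed

Theorem 1 uses both the tree constraint and the presence of several cost levels. Removing either one restores convergence.

**Theorem 2.** *Consider exact NES in the perturbed model, with any $\sigma\ge0$.*

*(a) If $c$ takes at most two values, then $g(\mu^{(t)})\to\min_zc^\top z$ on every matroid, from every initialization, whenever $\sum_t\eta_t=\infty$. The same holds for the gradient flow.*

*(b) Let $\mathcal Z$ consist of all $r$-element subsets, with a unique optimum. Let $\Lambda$ be a Lipschitz constant of $\nabla g$. From $\mu^{(0)}=0$ with constant step $\eta\le1/\Lambda$, the excess loss is $O(1/(\eta t))$, with a constant depending on the instance and $\sigma$.*

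Part (a) includes the Hamming loss to a target tree. Part (b) applies to the costs of Section 3 with $r=n-1$. Hence, for the same costs, initialization and small step size, NES finds $T^*$ when it may choose any $n-1$ edges, and finds the star when it must choose a tree.

The number two in part (a) is optimal.

**Theorem 3.** *Consider the perturbed model with any $\sigma\ge0$, and let $0<\varepsilon<1/2$. Take a sufficiently long path of zero-cost edges, and join its ends by two parallel edges of costs $1-\varepsilon$ and $1$. The best tree costs $0$ and the worst costs $1$. Suppose that $\mu^{(0)}=0$ and that each $\mu^{(t+1)}$ is a nonnegative combination of $F(\mu^{(0)}),\dots,F(\mu^{(t)})$. Then $g(\mu^{(t)})\ge1-2\varepsilon$ for all $t$.*

This allows arbitrarily large steps, line searches and heavy-ball momentum.

## 5 Related work

Perturb-and-MAP is due to Papandreou and Yuille [3]. Paulus et al. [2] and Struminsky et al. [5] develop gradient estimators for structured models of this kind. Berthet et al. [6] use the fact that the mean of a perturbed maximizer is a gradient, which gives the symmetry in Lemma 1. Our subject is where the gradient of the expected loss leads, even when it is known exactly.

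The closest convergence results concern softmax policy gradient. With one parameter per action it converges globally [7, 8]. Our proof of Theorem 2 adapts the monotonicity and order-preservation ideas of these papers to matroids. Li et al. [9] construct Markov decision processes on which convergence from the uniform initialization takes exponential time. In Theorem 1 the optimum is never approached.

The Gibbs model is a log-linear policy with a linearly realizable reward. Failure in that class is already known: see Mei et al. [10, Proposition 2] and Lin et al. [11, Example 4]. Those examples have three actions, specially chosen features and a chosen initialization. Caramanis et al. [12] illustrate a similar trap on three points, and obtain a benign landscape by entropy regularization and mixing. In Theorem 1 the features are the edge indicators of the trees of $K_n$, and the initialization is uniform. Only $n$ and the costs are chosen, and almost every learned edge is wrong.

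Corollary 1 of [10] asserts global convergence for realizable rewards whenever distinct feature vectors satisfy $z^\top z>z^\top z'$. Spanning trees satisfy this condition, so the Gibbs case of Theorem 1 contradicts that statement for small constant steps. The later paper [11] works with a different feature condition.

## 6 Conclusion

The stationarity guarantee of [1] cannot be upgraded to recovery of any fixed fraction of the optimal tree, even for linear losses on complete graphs. It can be upgraded to global optimality for two-valued costs and, from zero, for fixed-size subsets with a unique optimum.

These are worst-case results and do not conflict with the experiments in [1]. We have not estimated how large $L$ must be. We also do not treat a trained decoder, the KL term, Adam or standardized fitness values. It remains open whether Theorem 2(a) holds for dependency trees, which in general are not the bases of a matroid.

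## A Proofs

### A.1 Proof of Lemma 1

The marginal of $e$ is $\pi_e=\Pr(\tau_e<U_e)=\mathbb E\,G(\lambda_eU_e)$. The time $U_e$ is the minimum, over circuits through $e$, of the largest clock of the other elements. Hence $\log U_e$ is Lipschitz in $\mu$, and almost surely $\partial_{\mu_f}\log U_e=-\mathbf 1\{b(e)=f\}$ for $f\neq e$. Since $tp(t)\le1$, dominated convergence gives $\partial_{\mu_f}\pi_e=-W_{ef}$.

The vector $\pi$ is the gradient of $\mathbb E\max_zz^\top(\mu+\sigma w+\gamma)$, so $W$ is symmetric. Adding a constant to all scores leaves $\pi$ unchanged, so $\partial_{\mu_e}\pi_e=\sum_{f\ne e}W_{ef}$. Differentiating $g=c^\top\pi$ proves the formula. ∎

### A.2 Proof of Lemma 2

The symmetries of the block structure act transitively on each of $J$, $I$ and $X$. By uniqueness, the flow is constant on each class. Write $\lambda_J,\lambda_I,\lambda_X$ for the three rates. Shift invariance of $g$ gives
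$$|J|\dot y_J+|I|\dot y_I+|X|\dot y_X=0. \tag{6}$$
We show below that in both models
$$\dot y_J,\dot y_I\ge0,\qquad y_J-y_X\to\infty,\qquad \dot y_I\le\dot y_J/10\ \text{ eventually}. \tag{7}$$
This suffices. Indeed, $(|J|+|I|)/|X|=(q+1)/((B-1)q)\le1/10$, so (6) gives $-\dot y_X\le\dot y_J/10$ eventually. Hence $y_J\to\infty$, and the derivative of $3y_I-2y_X-y_J$ is eventually at most $-\dot y_J/2$.

**Gibbs model.** The weighted Laplacian with the root deleted has eigenvalues
$$\lambda_J,\qquad D_1=\lambda_J+Bq\lambda_X,\qquad D_2=\lambda_J+q\lambda_I+(B-1)q\lambda_X,$$
with multiplicities $1$, $B-1$ and $B(q-1)$. By the matrix-tree theorem, its determinant is the partition function $Z$. Therefore
$$g=\lambda_X\,\partial_{\lambda_X}\log Z=B(B-1)q\lambda_X\big[D_1^{-1}+(q-1)D_2^{-1}\big].$$
Differentiating and dividing by the class sizes gives
$$\dot y_J=(B-1)\lambda_X\lambda_J\big[D_1^{-2}+(q-1)D_2^{-2}\big],\qquad \dot y_I=2(B-1)q\lambda_X\lambda_ID_2^{-2}.$$
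Both are positive, so $\lambda_J/\lambda_X$ increases from $1$. If this ratio stayed bounded, the $D_1$ term would bound $\dot y_J$ below, a contradiction. Thus eventually $D_1\le2\lambda_J$. With $s=q\lambda_I/\lambda_J$, we then have
$$\frac{\dot y_I}{\dot y_J}\le\frac{2s}{s^2/4+q-1}\le\frac2{\sqrt{q-1}} .$$
This proves (7) for $q\ge401$.

**Perturbed model.** Lemma 1 gives $\dot y_J,\dot y_I\ge0\ge\dot y_X$. Theorem 2(a), whose proof uses only Lemma 1, gives $g\to0$. If a cross edge rings before every spoke, then the first cross edge to ring is accepted. This event has probability bounded below while $y_J-y_X$ is bounded. Hence $y_J-y_X\to\infty$.

It remains to compare the two speeds. Fix a non-root vertex $u$. Let $U$ be the time at which $u$ becomes connected to $o$ using only the spokes and inner edges of its block.

*Claim. For large $q$ and all $\lambda_J,\lambda_I>0$, there is $s\le C/\lambda_J$, with $C$ depending only on $\sigma$, such that*
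$$\mathbb EU\le s,\qquad \Pr(2s<U<3s\text{ and a spoke rings at time }U)\ge160/q. \tag{8}$$

First consider $K_r$ with unit rates. An edge $e$ is accepted with probability $2/r$, so (2) gives $\mathbb E\min(U_e,1)\le2/(rG(1))$. Its endpoints become connected at time
$$\min(U_e,\tau_e)\le\min(U_e,1)+\tau_e\mathbf 1\{U_e>1\}.$$
Since $\tau_e$ is independent of $U_e$, the expected connection time is at most $C_0/r$, where $C_0=2(1+\mathbb E\zeta)/G(1)\ge\mathbb E\zeta$.

Now rescale time so that $\lambda_I=1$, and write $\rho=\lambda_J$. Put
$$c_1=C_0\,p(3C_0)e^{-3p_0C_0},\qquad \rho_0=\max(1,160/c_1),$$
and assume $q\ge\rho_0$.

*Case $\rho\ge\rho_0$.* Take $s=C_0/\max(q,\rho)$. Comparison with $K_{q+1}$ at unit rates gives $\mathbb EU\le C_0/q$. Also $U\le\tau_u$ gives $\mathbb EU\le C_0/\rho$. The event in (8) occurs if $\tau_u\in(2s,3s)$ and all inner edges at $u$ ring after $3s$. By (2), this has probability at least
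$$\rho s\,p(3\rho s)e^{-3p_0qs}\ge c_1\min(\rho/q,1)\ge160/q.$$

*Case $\rho<\rho_0$.* Take $s=C_0(1+1/\rho)/q$. Let $\tau_*$ be the first ringing time of a spoke of the block. Let $V$ be the time at which inner edges connect $u$ to the endpoint of that spoke. Conditionally on the spoke clocks, $V$ has mean at most $C_0/q$. Comparison with $K_{q+1}$ at rate $\rho$ gives $\mathbb E\tau_*\le C_0/(q\rho)$. Since $U\le\tau_*+V$, we get $\mathbb EU\le s$.

The event in (8) occurs if $2s<\tau_*<3s$ and $V\le2s$. The density of $\tau_*$ is $q\rho\,p(\rho t)(1-G(\rho t))^{q-1}$. By (2) and Markov's inequality, the probability is at least
$$\tfrac12\,q\rho s\;p(3\rho s)\,e^{-3p_0q\rho s}.$$
Here $q\rho s=C_0(1+\rho)\in[C_0,C_0(1+\rho_0)]$. The probability is therefore bounded below independently of $q$ and $\rho$, and it exceeds $160/q$ for large $q$. In both cases $\rho s\le C_0(1+\rho_0)$, which completes the proof of the claim.

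Return to the original time scale and fix a cross edge $x=uu'$. Let $U,U'$ be the independent connection times of its endpoints within their blocks. By Lemma 1, for $Y\in\{J,I\}$,
$$|Y|\dot y_Y=|X|\,\mathbb E\big[\lambda_XU_x\,p(\lambda_XU_x)\mathbf 1\{b(x)\in Y\}\big].$$
Since $U_x\le U+U'$, we have $|I|\dot y_I\le2|X|p_0\lambda_Xs$.

For the lower bound, intersect three independent events: the event in (8), the event $U'\le2s$, and the event that no other cross edge rings before $3s$. On the intersection, $U_x=U$ and $b(x)\in J$. Hence
$$|J|\dot y_J\ge|X|\cdot2\lambda_Xs\cdot p(3\lambda_Xs)\cdot\frac{80}q\cdot e^{-3p_0|X|\lambda_Xs}.$$
Since $\lambda_Xs\le C\lambda_X/\lambda_J\to0$, the right side is eventually at least $80|X|p_0\lambda_Xs/q$. Using $|I|/|J|=(q-1)/2$, we obtain
$$\dot y_I\le\frac{q}{20(q-1)}\,\dot y_J\le\frac{\dot y_J}{10}.\qquad∎$$

### A.3 Proof of Lemma 3

Write $c(J)$ for the cost of the star.

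**Gibbs model.** Divide every tree weight by that of $J$. A tree with $r$ non-spokes then has a weight that is at most $\theta^r$, and the same bound holds for the absolute values of its derivatives. The trees with $r=1$ arise by adding an edge $uv$ and deleting one of the spokes $u,v$. Thus
$$g-c(J)=\frac{\Phi+O(\theta^2)}{1+O(\theta)},$$
where the error bounds also hold for derivatives. Since $\Phi$ and its derivatives are $O(\theta)$, the lemma follows.

**Perturbed model.** Let $j(uv)$ be the later of the spokes $u,v$, and set
$$\tilde c(\tau)=c(J)+\sum_{e\notin J}(c_e-c_{j(e)})\mathbf 1\{\tau_e<\tau_{j(e)}\}.$$
If at most one non-spoke rings before the last spoke, the sampled tree costs exactly $\tilde c$. Conditioning on the spokes and using (2), we see that the complementary event has probability $O(\theta^2)$. The difference $c^\top z-\tilde c$ is bounded. By (3) and Hölder's inequality with exponents $4/3$ and $4$, the first two derivatives of $g-\mathbb E\tilde c$ are $O(\theta^{3/2})$.

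Put $h(t)=G(t)-p_0t$. Integrating out $\tau_e$ gives
$$\mathbb E\tilde c-c(J)-\Phi=\sum_{e\notin J}\mathbb E\big[(c_e-c_{j(e)})\,h(\lambda_e\tau_{j(e)})\big].$$
The functions $h(t)$, $th'(t)$ and $t^2h''(t)$ are all $O(t^2)$. Differentiate directly in $\mu_e$, and by (3) in the spoke scores. Since $\zeta$ has all moments, every first and second derivative is $O(\theta^2)$. ∎

### A.4 Proof of Lemma 4

The function $\beta=\phi/\psi=-\partial_s\log\psi$ is continuous, depends only on $s-t$, and equals $1/2$ at $s=t$. Choose $\alpha\in(0,1]$ such that
$$|\beta(s,t)-\tfrac12|\le\tfrac1{40}\quad\text{for }|s-t|\le\alpha. \tag{9}$$

Let $\mu\in P$. Any two cross edges are adjacent or are both adjacent to a third. By (P1) and (P2), every ratio $\lambda_x/\lambda_u$ with $x\in X$ and $u\in J$ is therefore within a factor $e^3$ of $\omega$. Hence there are constants $0<c_2\le C_2$, depending only on the model, such that
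$$c_2\omega\le\lambda_x\phi(\mu_u,\mu_v)\le\lambda_x\psi(\mu_u,\mu_v)\le C_2\omega \tag{10}$$
for all $x\in X$ and all spokes $u,v$.

Apply (P4) to the largest non-spoke score and the smallest spoke score $\mu_u$. This gives $\theta^{3/2}\le e^{-R/2}\lambda_x/\lambda_u$. Since $\lambda_x/\lambda_u\le\min(\theta,e^3\omega)$, we obtain
$$\theta\le e^{-R},\qquad\theta^{3/2}\le e^{3-R/2}\omega. \tag{11}$$

Below, $\varrho$ denotes any quantity of absolute value at most $C_n(e^{-R/2}+\delta)\omega$, where $C_n$ depends only on $n$ and the model. Constants in $O(\cdot)$ depend only on the model. Lemma 3 and (11) yield
$$\begin{aligned}
F_{uv}&=-\lambda_{uv}\psi(\mu_u,\mu_v)+\varrho&&(uv\in X),\\
F_{uv}&\le-\tfrac\delta8\lambda_{uv}\psi(\mu_u,\mu_v)+\varrho&&(uv\in I),\\
F_u&=\sum_{v:\,uv\in X}\lambda_{uv}\phi(\mu_u,\mu_v)+O(qK\omega)+\varrho&&(u\in J).
\end{aligned}$$
The second line uses $a_{uv}-\beta a_u-(1-\beta)a_v\ge\frac14-\frac5{40}=\frac18$, which follows from (4) and (9). In the third line, each inner edge $i$ at $u$ contributes $O(\delta\lambda_i/\lambda_u)$, which is $O(K\omega)$ by (P3).

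Set $K=16C_2/c_2$. We check the four kinds of inequality.

*(P1) is tight.* At least $(B-2)q$ non-root vertices $v$ lie outside the blocks of $u$ and $u'$. For each of them, (P2) and the monotonicity of $\chi$ give
$$\lambda_{uv}\phi(\mu_u,\mu_v)\le e^{3\alpha/4-\alpha}\lambda_{u'v}\phi(\mu_{u'},\mu_v).$$
At most $q$ other cross edges meet $u$. Hence
$$F_u-F_{u'}\le-(B-2)q(1-e^{-\alpha/4})c_2\omega+O(qK\omega)+\varrho .$$
For $B_0$ large, this is at most $-\omega+\varrho$.

*(P2) is tight.* By (P1) and (9), $\psi(\mu_u,\mu_v)\ge e^{-21\alpha/40}\psi(\mu_{u'},\mu_v)$. Since $\frac34-\frac{21}{40}>\frac15$,
$$F_{uv}-F_{u'v}\le-(e^{\alpha/5}-1)c_2\omega+\varrho .$$

*(P3) is tight.* Here $\delta\lambda_i=K\lambda_x$, so (10) gives
$$F_i-F_x\le(-Kc_2/8+C_2)\omega+\varrho=-C_2\omega+\varrho .$$

*(P4) and $\log\omega$.* Throughout $P$ we have $F_e\le\varrho$ for $e\notin J$, and $-F_x\le C_2\omega+\varrho$ for $x\in X$. For $B_0$ large, we also have
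$$F_u\ge\big((B-1)qc_2-O(qK)\big)\omega+\varrho\ge(2C_2+1)\omega+\varrho .$$
Thus both $3F_e-2F_x-F_u$ and $F_{x_0}-F_{u_0}$ are at most $-\omega+\varrho$.

Take $\kappa=\frac12\min\{1,C_2,(e^{\alpha/5}-1)c_2\}$. With $n$ fixed, choose $R\ge2$ large and $\delta_0$ small so that each final error $\varrho$ is at most $\kappa\omega$. This proves (i).

For (ii), (P3) gives $\theta\le e^3(K/\delta)\omega$. A move of length at most $1$ multiplies $\theta$ by at most $e^2$, so $\theta\le1$ still holds. The spoke scores also remain within $3$ of each other. By Lemma 3 and the formula for $\Phi$, the Hessian of $g$ on this ball is bounded by a constant times $\theta(\mu)$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

Dividing the costs by $L$ and multiplying the steps by $L$ preserves (5). We may therefore use $c=\mathbf 1_X+\delta a$. Fix $q$ and $B$ as in Lemmas 2 and 4, and then fix $R$. Put
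$$\nu^{(t)}=\sum_{s<t}\eta_sF(\mu^{(s)}).$$

**The field never vanishes.** In the Gibbs model, $-c^\top F=\operatorname{Var}(c^\top z)>0$. In the perturbed model, Lemma 1 gives $-c^\top F=\frac12\sum_{e\ne f}W_{ef}(c_e-c_f)^2$. This is positive, because $W_{ef}>0$ for two edges of a triangle, and a cross edge costs more than an adjacent spoke.

**Entering $P$.** By Lemma 2, at some time $t_0$ the flow with $\delta=0$ satisfies (P1), (P2) and (P4) strictly. These inequalities then hold on a ball of some radius $2r>0$ around that point. For small $\delta$, the ball also satisfies (P3), so it lies in $P$.

The field is globally Lipschitz and differs uniformly by $O(\delta)$ from the field at $\delta=0$. Hence, for all small $\delta$, its flow from zero is within $r$ of the center of the ball at time $t_0$. Fix such a $\delta\le\delta_0$.

Assume $\eta_*\le1/2$. While $\sum_{s<t}\eta_s\le t_0$, we have $\|\mu^{(t)}\|\le1+t_0\sup\|F\|$. On this compact set $\|F\|$ is bounded below, so (5) gives $\eta_t=O(\eta_*)$. Thus $\nu^{(t)}$ is an Euler scheme for the flow, with step sizes $O(\eta_*)$ and field errors $O(\eta_*)$.

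Consider the first $t$ with $\sum_{s<t}\eta_s>t_0$. By the discrete Grönwall inequality, $\nu^{(t)}$ is within $O(\eta_*)$ of the flow at time $t_0$. For small $\eta_*$, it lies in $P$.

**Staying in $P$.** Suppose that $\nu^{(t)}\in P$ and $\nu^{(t+1)}\notin P$. Let $\bar\nu$ be the last point of the segment between them that lies in $P$. Some inequality is tight at $\bar\nu$ and has a left side $\ell$ with $\ell(F(\mu^{(t)}))>0$.

By (5), $\|\mu^{(t)}-\bar\nu\|\le2\eta_*$. Since $\|\ell\|\le4$, Lemma 4 gives
$$\ell(F(\mu^{(t)}))\le(-\kappa+8A\eta_*)\,\omega(\bar\nu).$$
This is negative if $\eta_*\le\kappa/(16A)$, a contradiction.

**The limit.** The same estimate at $\nu^{(t)}$, with $\ell=\log\omega$, gives
$$\log\omega(\nu^{(t+1)})\le\log\omega(\nu^{(t)})-\tfrac\kappa2\eta_t\,\omega(\nu^{(t)}).$$
Since $\sum_t\eta_t=\infty$, it follows that $\omega(\nu^{(t)})\to0$. Lemma 4(ii) and (5) then give $\theta(\mu^{(t)})\to0$. In both models $1-Q_\mu(J)=O(\theta)$, so $Q_{\mu^{(t)}}(J)\to1$.

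Finally, $|J\cap T^*|=B=(n-1)/q$. In the original units, $c(J)-c(T^*)=B(q-1)$. This proves Theorem 1.

**Sampling noise.** The estimate in Corollary 1 is conditionally unbiased, and its total variance is at most $mM^2/(N\sigma^2)$. Hence $\mu^{(t)}-\nu^{(t)}$ is a martingale. Doob's maximal inequality gives
$$\Pr\Big(\sup_t\|\mu^{(t)}-\nu^{(t)}\|>\eta_*\Big)\le\frac{mM^2}{N\sigma^2\eta_*^2}\sum_t\eta_t^2 .$$
By (3), $\|F\|\le M$, so the first inequality in (5) always holds. Theorem 1 applies outside the displayed event. ∎

### A.6 Proof of Theorem 2

**(a)** All bases have the same size, so we may assume that $c$ is $0$ on a set $S$ and $1$ elsewhere. By Lemma 1, scores in $S$ never decrease and the other scores never increase. Partition $E$ into $E_+\subseteq S$, $E_0$ and $E_-\subseteq E\setminus S$, according to whether the limiting score is $+\infty$, finite or $-\infty$.

Call an order *admissible* if it lists $E_+$, then $E_0$, then $E_-$. The ringing order is admissible with probability tending to $1$. It suffices to show that every admissible order yields an optimal basis.

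Suppose that, in an admissible order, $f\in E_0\setminus S$ directly precedes $e\in E_0\cap S$, and that swapping them changes the greedy basis. Let $D$ be the set of elements preceding $f$. Then $f$ is spanned by $D\cup\{e\}$ but not by $D$.

Consider the event that all of $D$ rings before time $1$, that $e$ rings in $(1,2)$, and that all remaining elements other than $f$ ring after time $2$. The scores in $D$ are bounded below, the score of $e$ is bounded, and the remaining scores are bounded above. So the probability of this event is bounded below throughout the run.

On this event $b(f)=e$ and $U_f\in(1,2)$. Since $\mu_f$ is bounded, $F_e\ge W_{fe}$ is bounded below by a positive constant. Hence $\mu_e\to\infty$, contradicting $e\in E_0$.

Such swaps therefore never change the basis. They transform any admissible order into one that lists $S$ first, and the greedy basis of that order is optimal. The argument applies equally to the iteration and to the flow.

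**(b)** Let $S$ be the optimum. Uniqueness gives $\Delta=\min_{f\notin S}c_f-\max_{e\in S}c_e>0$.

We first show by induction that $\mu_e\ge\mu_f$ for all $e\in S$ and $f\notin S$. Let $\bar\mu$ be obtained from $\mu$ by replacing these two scores with their average. At $\bar\mu$, symmetry gives $W_{eh}=W_{fh}$ for all other $h$, so Lemma 1 yields $F_e(\bar\mu)\ge F_f(\bar\mu)$. By Lipschitz continuity,
$$F_e(\mu)-F_f(\mu)\ge-\Lambda(\mu_e-\mu_f).$$
A step of size $\eta\le1/\Lambda$ therefore preserves the inequality.

Now let $e$ have the lowest score in $S$, let $f$ have the highest score outside $S$, and put $\vartheta=\lambda_f/\lambda_e\le1$. With probability bounded below, the following three events occur together:

- $\lambda_e\tau_e\in(1,2)$;
- the rest of $S$ rings before $1/\lambda_e$;
- all elements outside $S\cup\{f\}$ ring after $2/\lambda_e$.

In that case $b(f)=e$ and $\lambda_fU_f\in(\vartheta,2\vartheta)$. Hence $W_{ef}\ge c'\vartheta$ for a constant $c'>0$, and
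$$\sum_{h\in S}F_h\ge\Delta W_{ef}\ge c'\Delta\vartheta .$$
On the other hand, (2) and a union bound give $1-Q_\mu(S)\le m^2p_0\vartheta\,\mathbb E\zeta$.

The excess loss $d_t$ therefore satisfies $\|F(\mu^{(t)})\|\ge c''d_t$ for a constant $c''>0$. The descent inequality for smooth functions gives $d_{t+1}\le d_t-\frac\eta2(c''d_t)^2$. Thus $1/d_t$ grows by at least $\eta(c'')^2/2$ at each step. ∎

### A.7 Proof of Theorem 3

Label the parallel edges $1$ and $2$, with costs $1-\varepsilon$ and $1$. Let the path $\Pi$ have $k\ge12$ edges. Define the convex cone
$$\mathcal C=\{\mu:\ -2\mu_1\le\mu_2\le0,\quad\mu_e\le\mu_1/2\ \text{ for all }e\in\Pi\}.$$
We show that $F(\mu)\in\mathcal C$ and $g(\mu)\ge1-2\varepsilon$ for every $\mu\in\mathcal C$. The theorem then follows by induction.

Let $c_*$ be the cost of the first parallel edge to ring. The sampled tree costs $c_*-H$, where
$$H=c_*\mathbf 1\{\text{all of }\Pi\text{ rings before both parallel edges}\}.$$
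Put $s=\mu_1-\mu_2$, which lies in $[0,3\mu_1]$. Then $\mathbb Ec_*=1-\varepsilon\,\mathbb EG(e^s\zeta)$. Consequently $F=D(\mathbf e_1-\mathbf e_2)+\nabla\mathbb EH$, where
$$D=\varepsilon e^{-s}\int_0^\infty x\,p(x)\,p(e^{-s}x)\,dx\ge\varepsilon c_3e^{-3\mu_1},\qquad c_3=\int_0^\infty x\,p(x)^2dx>0 .$$
By (2) and $\mu_1\ge0$,
$$\Pr(H>0)\le\mathbb E\big[G(e^{-\mu_1/2}\zeta)^k\big]\le e^{-6\mu_1}\xi_k,\qquad \xi_k=\mathbb E\big[(p_0\zeta)^{12}G(\zeta)^{k-12}\big].$$
Dominated convergence gives $\xi_k\to0$. Choose $k$ such that $\xi_k\le\min\{\varepsilon,(\varepsilon c_3/3)^2\}$. By (3),
$$\|\nabla\mathbb EH\|\le\sqrt{\Pr(H>0)}\le D/3 .$$
Hence $F_1$ and $-F_2$ lie in $[2D/3,4D/3]$, and $F_e\le D/3$ for $e\in\Pi$. These bounds imply $F\in\mathcal C$. Finally,
$$g(\mu)\ge(1-\varepsilon)\big(1-\Pr(H>0)\big)\ge1-2\varepsilon.\qquad∎$$
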